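\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mall}{m_{\mathrm{all}}}
\newcommand{\mvc}{m_{\mathrm{vc}}}
\newcommand{\hg}{\widehat g}

\title{Suboptimality of $0$-$1$ Loss Minimization over Every Hypothesis Class and Exact Convergence Rates for ReLU Neural Network Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that minimizing the number of training errors is not minimax optimal when the regression function is smooth enough, whatever hypothesis class and complexity penalty are used. We work in the $d$-dimensional model of Audibert and Tsybakov, with H\"older smoothness $\beta$, noise exponent $\alpha$, and a covariate density bounded below on its support. For $1\le\alpha\le d$, some class with data-independent tie-breaking attains the minimax exponent if and only if $\beta\le1+1/\alpha$. Above this threshold, every such rule loses a power of the sample size. For sparse ReLU networks we determine the exact exponent, which is minimax if and only if $\beta\le1$. By contrast, minimizers of the logistic loss over a suitable class of ReLU networks attain the minimax rate for every $\beta$.
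\end{abstract}

\section{Introduction}

Much of the theory of binary classification concerns one procedure: fix a class of classifiers, possibly with a complexity penalty, and minimize the number of training errors \cite{DGL96,BBL05}. The setting is as follows. We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$. The regression function is $\eta(x)=E[Y\mid X=x]$, the Bayes classifier is $g^*=\one\{\eta\ge1/2\}$, and a classifier $g$ is judged by its excess risk
\[
\cE(g)=P(g(X)\ne Y)-P(g^*(X)\ne Y)=\int_{\{g\ne g^*\}}|2\eta-1|\,dP_X .
\]

Suppose that $\eta$ is $\beta$-H\"older, that the noise condition of \cite{Tsy04} holds with exponent $\alpha$, and that $X$ has a density bounded above and below on a regular set. Audibert and Tsybakov \cite{AT07} showed that thresholding a local polynomial estimate of $\eta$ gives excess risk $O(n^{-m^*})$, where $m^*=\beta(1+\alpha)/(2\beta+d)$. This can be faster than $1/n$. They also observed that such rates are impossible under the assumptions normally used to analyze empirical risk minimization, which restrict only the Bayes classifier. That observation compares two models. It leaves open whether empirical risk minimization over a well-chosen class attains $m^*$ in their model.

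Ko and Huo \cite{KH24} ask for which distributions neural networks that minimize the $0$-$1$ loss or the logistic loss are minimax optimal. In their H\"older example, they state that the $0$-$1$ loss does attain $m^*$ for a range of $\alpha<1$ and $\beta>1$, and that the logistic loss does so in a smaller range. Other results for networks, based on the hinge loss, give the smaller exponent $\beta(1+\alpha)/((2+\alpha)\beta+d)$, which is optimal when the density is not bounded below \cite{KOK21,ZSZ25}.

We show that the $0$-$1$ loss has a limitation that no architecture removes. \textbf{For $1\le\alpha\le d$, there is a hypothesis class over which $0$-$1$ loss minimization attains the minimax exponent if and only if $\beta\le1+1/\alpha$.} The negative half allows classes of any size, any penalty, and any tie-breaking order chosen independently of the data. It extends to $\alpha<1$ with a larger threshold.

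For the usual sparse ReLU networks the loss of efficiency begins earlier, and \textbf{we determine the exact exponent of their $0$-$1$ loss minimizers}. The logistic loss is not subject to either limitation. The case $\alpha=1$, which holds when $\eta$ crosses $1/2$ with nonzero gradient, is representative. For $\beta>2$ the exponents are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llc}
Rule & Exponent & Limit as $\beta\to\infty$\\\hline
Logistic loss, suitable ReLU networks & $2\beta/(2\beta+d)$, minimax & $1$\\
$0$-$1$ loss, any class & at most $4\beta/(5\beta+2d-2)$ & $4/5$\\
$0$-$1$ loss, sparse ReLU networks & exactly $2\beta/(3\beta+d-1)$ & $2/3$
\end{tabular}
\end{center}
The middle exponent is attained when $d=1$. Our results contradict part of the H\"older example in \cite{KH24}; Section~\ref{sec:examples} gives the corrected range.

Several earlier results are related. Over half-spaces, $0$-$1$ loss minimization has cube-root asymptotics \cite{KP90}, and smoothing the loss improves the rate \cite{Hor92}. This is the closest precedent, and our last row is a nonparametric form of it. A comparison favoring plug-in rules over minimization on a given policy class appears in \cite{HKM22}. Empirical risk minimization can also be suboptimal over very large classes \cite{BM93}, and by logarithmic factors in agnostic learning \cite{HLZ24}. These results concern minimization over a prescribed class. Here the statistician may design the class for the model and the sample size. We know of no earlier lower bound in the Audibert--Tsybakov model that survives this freedom and exceeds the minimax rate.

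Our lower bounds use nothing about the geometry of the class. For arbitrary classes, we use the fact that a minimizer remains a minimizer when correctly classified points are added, a property akin to stable sample compression \cite{BHMZ20}. Away from the decision boundary, one can change $\eta$ by changing only the frequency of correctly classified points. The minimizer hardly notices this, whereas a plug-in rule extrapolates the change to the boundary. For classes of limited VC dimension, we add the optimality inequalities for two samples that differ in a few labels.

In summary, the $0$-$1$ loss can exploit only a bounded amount of smoothness across the decision boundary. A convex surrogate can therefore be statistically better than the loss it replaces, by a power of $n$.

\subsection{Organization}
Section~\ref{sec:prelim} defines the rules and the model. Section~\ref{sec:all} treats arbitrary hypothesis classes. Section~\ref{sec:nn} gives the rates for neural networks and two examples. The hard distributions are constructed in Appendix~\ref{app:hard}, and the proofs are in Appendix~\ref{app:proofs}.

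\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $D=(X_i,Y_i)_{i\le n}$ for the sample and put $\zeta=2\eta-1$. Let $p$ be the largest integer smaller than $\beta$. The $C^\beta$ norm bounds the derivatives of order at most $p$ and the $(\beta-p)$-H\"older constants of those of order $p$. Functions on the cube are extended to $\mathbb R^d$ with comparable norm when needed. Euclidean balls are denoted by $B(x,r)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta$ and the constant $K$ below.

We use a standard consequence of the Remez inequality. If a set fills a fixed fraction of a cube, then the supremum over the cube of a polynomial of bounded degree is at most a constant times its root mean square on the set.

\subsection{Minimizers of the $0$-$1$ loss}
\begin{definition}
Let $\cG$ be a set of Borel classifiers, let $\operatorname{pen}:\cG\to\mathbb R$, and put
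\[
F_D(g)=\#\{i:g(X_i)\ne Y_i\}+\operatorname{pen}(g).
\]
A \textbf{minimizer rule} returns a minimizer $\hg(D)$ of $F_D$ over $\cG$. It is \textbf{ordered} if it returns the first minimizer in some total order on $\cG$. The class, penalty and order may depend on $n$, on the model, and on auxiliary randomness independent of $D$. All rules are assumed jointly measurable.
\end{definition}

Ordered rules include unique minimizers, preference for the simplest minimizer in a fixed enumeration, and uniformly random tie-breaking in a finite class. A lower bound for arbitrary classes needs some restriction on ties. Indeed, after being changed at the $n$ sample points, any classifier minimizes the $0$-$1$ loss over the class of all classifiers.

\subsection{Neural networks}
Let $\varrho(z)=\max\{z,0\}$. We write $\NN(M,L,\mathcal B)$ for the set of classifiers $\one\{f\ge0\}$, where $f$ is realized by a feedforward network with activation $\varrho$, at most $L$ affine layers, and at most $M$ nonzero weights, each bounded by $\mathcal B$ in absolute value. There are at most $e^{CM\log M}$ sparsity patterns, so \cite{BHLM19} gives
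\begin{equation}\label{eq:vc}
\operatorname{VCdim}\NN(M,L,\mathcal B)\lesssim ML\log M\qquad(M\ge2).
\end{equation}

\subsection{Distributional assumptions}
Throughout, $0<\alpha\le d$, $\beta>0$, and $K$ is a constant that is large enough in terms of $d,\alpha,\beta$.

\begin{assumption}\label{as:margin}
$P_X(|\zeta|\le v)\le Kv^\alpha$ for all $v>0$.
\end{assumption}
\begin{assumption}\label{as:density}
$P_X$ is supported on a compact set $A\subset[0,1]^d$ and has a density between $1/K$ and $K$ there. Moreover, $\operatorname{vol}(A\cap B(x,r))\ge r^d/K$ for $x\in A$ and $0<r\le1$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$\|\eta\|_{C^\beta([0,1]^d)}\le K$.
\end{assumption}

Let $\cP$ be the set of such distributions, and let $\cP_A$ consist of those with a given support $A$. The noise condition in \cite{AT07,KH24} also permits mass on $\{\eta=1/2\}$. Our lower bounds apply to that larger model as well.

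Put $k=\lceil1/\alpha\rceil$ and $s=k\alpha$. Our lower bounds assume $s\le d$. This is automatic for $d\ge2$, and for $d=1$ it says that $1/\alpha$ is an integer. Define
\[
m^*=\frac{1+\alpha}{2+\frac d\beta},\qquad
\mall=\frac{1+\alpha}{2+\frac{\alpha^2}{1+\alpha}+\frac{d-s}\beta},\qquad
\mvc=\frac{1+\alpha}{2+\alpha+\frac{d-s}\beta}.
\]
Then $\mvc<\mall<1$, and
\[
\mvc<m^*\iff\beta>k,\qquad \mall<m^*\iff\beta>k(1+1/\alpha).
\]
The lower bounds for minimizer rules hold on a single known support $A_0$, which depends only on $d$ and $\alpha$. If $1/\alpha$ is an integer, then $A_0=[0,1]^d$.

\begin{lemma}\label{lem:minimax}
If $s\le d$, the minimax excess risk over $\cP$ is of order $n^{-m^*}$. If also $\beta>k$, the same holds over $\cP_{A_0}$.
\end{lemma}
The upper bound is Theorem 3.3 of \cite{AT07}. Their lower bound requires $\alpha\beta\le d$, so we give a proof in Appendix~\ref{pf:minimax}.

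\section{Arbitrary hypothesis classes}\label{sec:all}

Our first main result puts no restriction on the class or the penalty. It is proved in Appendix~\ref{pf:all}.

\begin{theorem}\label{thm:all}
Let $s\le d$ and $\beta>k(1+1/\alpha)$. There are $c>0$ and $n_0$, depending only on $d,\alpha,\beta$, such that for $n\ge n_0$ every ordered minimizer rule satisfies
\[
\sup_{P\in\cP_{A_0}}E[\cE(\hg)]\ge c\,n^{-\mall}.
\]
In particular, its worst-case risk exceeds the minimax risk by a power of $n$.
\end{theorem}

\begin{remark}
The proof uses only that the loss is nonnegative and vanishes on correctly classified points. It therefore also covers weighted error counts and the perceptron loss.
\end{remark}

The next theorem shows that a condition on $\beta$ is needed. It is proved in Appendix~\ref{pf:converse}.

\begin{theorem}\label{thm:converse}
Let $\beta\le1+1/\alpha$. For each $n$ there are a finite class $\cG_n$ and a random order on it, independent of the sample, such that the first minimizer of the unpenalized $0$-$1$ loss satisfies
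\[
\sup_{P\in\cP}E[\cE(\hg)]\lesssim n^{-m^*}(\log n)^C .
\]
\end{theorem}

With high probability this minimizer interpolates the sample. It deliberately predicts the wrong label on a small set of unobserved points, and the position of that set in a random list records weighted counts of the sample. We use the construction only to locate the threshold.

\begin{corollary}
Let $1\le\alpha\le d$. Some sequence of ordered minimizer rules has worst-case risk $n^{-m^*+o(1)}$ over $\cP$ if and only if $\beta\le1+1/\alpha$. If $\alpha=d$ and $\beta>1+1/d$, the best exponent of such rules is exactly
\[
\mall=\frac{(1+d)^2}{(1+d)^2+1}.
\]
\end{corollary}
The first statement follows because $k=1$. For the second, apply Theorem~\ref{thm:converse} with smoothness $1+1/d$.

\begin{remark}
We do not claim that $\mall$ is the best exponent when $\alpha<d$. For $\alpha<1$, the two theorems place the threshold between $1+1/\alpha$ and $k(1+1/\alpha)$ without determining it.
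\end{remark}

\section{Rates of convergence for neural networks}\label{sec:nn}

\subsection{Convergence rates}
The class in Theorem~\ref{thm:converse} can memorize the sample. Without that capacity the lower bound is stronger, and it holds however ties are broken. The proof is in Appendix~\ref{pf:vc}.

\begin{theorem}\label{thm:vc}
Let $s\le d$ and $\beta>k$. There is $c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] Suppose $\cG$ has VC dimension at most $V$, where $V\log n\le c\,n^{1-\alpha\mvc/(1+\alpha)}$. Then every minimizer rule, with any penalty, satisfies
\begin{equation}\label{eq:vclower}
\sup_{P\in\cP_{A_0}}E[\cE(\hg)]\ge c\,n^{-\mvc}.
\end{equation}
This holds even if $X$ is known to be uniform on $A_0$.
\item[(b)] Let $3\le L_n=n^{o(1)}$ and $\mathcal B_n\ge1$, and let $M_n$ be arbitrary. Then some unpenalized minimizer rule over $\NN(M_n,L_n,\mathcal B_n)$ satisfies \eqref{eq:vclower}.
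\end{enumerate}
\end{theorem}

The matching upper bound uses the fact that a network needs to resolve $\eta$ only near the decision boundary. It is proved in Appendix~\ref{pf:upper}.

\begin{theorem}\label{thm:upper}
Put
\[
\bar s=\min\{\alpha\beta,\max(1,\alpha)\},\qquad
\bar m=\frac{1+\alpha}{2+\alpha+(d-\bar s)/\beta},\qquad
H=n^{-\bar m/(\beta(1+\alpha))}.
\]
For a large enough constant $C_1$, every unpenalized minimizer rule over
\[
\NN(C_1H^{\bar s-d}\log^4n,\ C_1\log n,\ C_1n)
\]
satisfies $\sup_{P\in\cP}E[\cE(\hg)]\lesssim n^{-\bar m}(\log n)^C$.
\end{theorem}

If $\alpha\ge1$ or $1/\alpha$ is an integer, then $s=\max(1,\alpha)$ and $\bar m=\min(m^*,\mvc)$. This gives the exact exponent.

\begin{corollary}\label{cor:nn}
Suppose $1\le\alpha\le d$ or $1/\alpha\in\mathbb N$. Over all choices of network size as in Theorem~\ref{thm:vc}(b), the best exponent that holds for every $0$-$1$ loss minimizer is $\min(m^*,\mvc)$. It is minimax if and only if $\beta\le\max(1,1/\alpha)$.
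\end{corollary}

Our last result shows that the obstruction comes from the loss. It is a network version of local polynomial likelihood estimation \cite{FHW95}, and is proved in Appendix~\ref{pf:logistic}.

\begin{theorem}\label{thm:logistic}
For every $A$ as in Assumption~\ref{as:density}, there is a class $\mathcal F_n$ of ReLU networks with $O(n^{d/(2\beta+d)}\log n)$ weights and $O(\log n)$ layers such that every minimizer $\widehat f$ of
\[
\sum_{i=1}^n\bigl[\log(1+e^{f(X_i)})-Y_if(X_i)\bigr]
\]
over $\mathcal F_n$ satisfies $\sup_{P\in\cP_A}E[\cE(\one\{\widehat f\ge0\})]\lesssim n^{-m^*}$.
\end{theorem}

\begin{remark}
The networks in $\mathcal F_n$ share their hidden layers, so the minimization is convex. The class depends on $A$. Theorems~\ref{thm:all} and~\ref{thm:vc} grant the $0$-$1$ loss the same knowledge.
\end{remark}

\subsection{Two examples}\label{sec:examples}

\subsubsection{H\"older functions on an interval}
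Let $d=1$, $A=[0,1]$ and $\alpha\le1$, as in Section 4.3.1 of \cite{KH24}. If $\alpha\beta\le1$, Theorem~\ref{thm:upper} gives the exponent $m^*$.

Suppose $\alpha\beta>1$, and put $q=\lfloor1/\alpha\rfloor$ and $b=\min(q+1,\beta)>1/\alpha$. If $|\zeta^{(j)}(x)|\le r^b$ for all $j\le q$, then $|\zeta|\lesssim r^b$ within distance $r$ of $x$. This violates Assumption~\ref{as:margin} for small $r$. Hence $\max_{j\le q}|\zeta^{(j)}|\gtrsim1$, and van der Corput's sublevel set estimate gives the noise condition with exponent $1/q$. Up to the value of $K$, the models with exponents $\alpha$ and $1/q$ thus coincide. By Corollary~\ref{cor:nn} and Lemma~\ref{lem:minimax}, the network exponent and the minimax exponent are
\[
\frac{q+1}{2q+1}<\frac{\beta(q+1)}{q(2\beta+1)} .
\]
The dividing line is therefore $\alpha\beta=1$.

For instance, $\alpha=1/2$ and $\beta=3$ satisfy the condition in \cite{KH24}, whose Theorem 4.3 then asserts the exponent $9/14$ for networks with about $n^{5/28}$ weights. By Theorem~\ref{thm:vc}(a), no minimizer over those networks has an exponent above $3/5$. Their proof bounds the estimation error by roughly $V/n$, whereas the noise condition yields $(V/n)^{(1+\alpha)/(2+\alpha)}$.

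\subsubsection{Super-fast rates}
The rate $n^{-m^*}$ is faster than $1/n$ when $\beta(\alpha-1)>d$. Since $\alpha\le d$, this forces $\beta>1+1/\alpha$. Theorem~\ref{thm:all} then shows that every ordered minimizer rule is polynomially slower than $1/n$. For $d=\alpha=2$ and $\beta=4$, the exact exponents are $6/5$ for the logistic loss, $9/10$ for the $0$-$1$ loss over the best class, and $3/4$ for the $0$-$1$ loss over sparse ReLU networks.

\appendix

\section{The hard distributions}\label{app:hard}
In this appendix $s\le d$ and $\beta>k$. Note that $s\ge1$. We write $x=(x',x_d)$ and measure distances in $x'$ by the maximum norm.

\paragraph{The support.}
If $s=d$, let $\mathcal C=\{0\}\subset[0,1]^{d-1}$. Otherwise put $\lambda=2^{-(d-1)/(d-s)}\le1/2$, and let $\mathcal C$ be the product of $d-1$ copies of the self-similar set generated by $z\mapsto\lambda z$ and $z\mapsto1-\lambda+\lambda z$. Thus $\mathcal C$ has dimension $d-s$, and it is the whole cube if $s=1$. Let $\Gamma=[0,1]$ if $\alpha\le1$, and $\Gamma=\{0\}\cup\bigcup_{i\ge0}[4^{-i}/2,4^{-i}]$ if $\alpha>1$. Define
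\[
A_0=\{x\in[0,1]^d:\ x_d\in\Gamma,\ \operatorname{dist}(x',\mathcal C)\le x_d\},
\]
and let $\nu$ be the uniform distribution on $A_0$. By self-similarity, $\nu(x_d\le v)\asymp v^s$ for $v\le1$.

We check the volume condition in Assumption~\ref{as:density}. Each $x\in A_0$ lies in a pyramid $\{y\in[0,1]^d:|y'-z|\le y_d\}$ with $z\in\mathcal C$. Its slice $\{v/2\le y_d\le v\}$ is convex, has diameter $\lesssim v$, and has volume $\gtrsim v^d$. For radii at most $Cx_d$, use the convexity of a slice that contains $x$ and lies in $A_0$. A ball of larger radius contains a whole slice with $v=4^{-i}$ comparable to the radius.

\paragraph{The perturbations.}
Take a small $r\in\{4^{-i}/3:i\in\mathbb N\}$ and put $t=r^k$. Choose $H\asymp t^{1/\beta}$, a power of $\lambda$ if $s<d$. Since $\beta>k$, we have $r/H\to0$ as $r\to0$.

There are $N\asymp H^{s-d}$ cubes $Q_j\subset[0,1]^{d-1}$ of side $H$ at mutual distance at least $3\kappa H$, with $\kappa>0$ fixed. For $s=d$, take $[0,H]^{d-1}$. For $1<s<d$, take the cubes of one generation of $\mathcal C$. For $s=1<d$, take a separated subgrid. When $s>1$, these cubes cover $\mathcal C$. The sets
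\[
T_j=\{x\in A_0:\operatorname{dist}(x',Q_j)\le\kappa H,\ x_d\le H\}
\]
are disjoint, and for $0<v\le H/4$,
\begin{equation}\label{eq:vol}
\nu(x'\in Q_j,\ v\le x_d\le4v)\asymp\nu(T_j\cap\{x_d\le4v\})\asymp v^s/N .
\end{equation}

Choose smooth $[0,1]$-valued cutoffs as follows. The function $b_j(x')$, a fixed cutoff rescaled by $H$, is $1$ within $\kappa H/2$ of $Q_j$ and $0$ beyond $\kappa H$. The function $\psi_1$ is $1$ on $[0,1/32]$ and $0$ beyond $1/16$. The function $\psi_2$ is $1$ on $[1/8,1/2]$ and $0$ outside $[1/16,1]$. Put
\[
\phi_j(x)=b_j(x')\bigl[\psi_1(x_d/H)-\gamma_j\psi_2(x_d/H)\bigr],
\]
where $\gamma_j$ is chosen so that $\int\phi_j\,d\nu=0$. By \eqref{eq:vol}, $\gamma_j\asymp1$. For $\omega\in\{0,1\}^N$, define
\[
u_\omega(x)=\frac14\Bigl[x_d^k-t-(4^k-1)\,t\sum_j\omega_j\phi_j(x)\Bigr].
\]
For small $r$ we have $|u_\omega|\le1/2$ and $\|u_\omega\|_{C^\beta}\lesssim1$. Also,
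\begin{equation}\label{eq:far}
u_\omega(x)\ge(x_d^k-4^kt)/4 .
\end{equation}

We use two families of distributions $P_\omega$.
\begin{itemize}
\item In \textbf{family I}, $X\sim\nu$ and $\eta=(1+u_\omega)/2$.
\item In \textbf{family II}, $P_\omega(dx,0)=\nu(dx)/\Lambda$ and $P_\omega(dx,1)=(1+u_\omega(x))\nu(dx)/\Lambda$. The constant $\Lambda=2+\int u_\omega\,d\nu$ does not depend on $\omega$, and $\zeta=u_\omega/(2+u_\omega)$.
\end{itemize}
In both, the Bayes classifier is $g^*_\omega=\one\{u_\omega\ge0\}$.

\begin{lemma}\label{lem:hard}
For small $r$, both families lie in $\cP_{A_0}$. Changing $\omega_j$ from $0$ to $1$ changes the Bayes classifier only on a set $G_j\subset T_j$, where it goes from $1$ to $0$. This set does not depend on the other coordinates, and
\[
\nu(G_j)\asymp w:=t^\alpha/N .
\]
For any classifier $g$, with $\Delta=\{g\ne g^*_\omega\}$,
\begin{equation}\label{eq:compare}
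\cE(g)\asymp\int_\Delta|u_\omega|\,d\nu,\qquad \nu(\Delta)\lesssim\cE(g)^{\alpha/(1+\alpha)}.
\end{equation}
\end{lemma}

\begin{proof}
For membership, it remains to show that $\nu(|u_\omega|\le v)\lesssim v^\alpha$. If $v\ge t/16$, then \eqref{eq:far} puts this set inside $\{x_d\le Cv^{1/k}\}$, which has mass $\lesssim v^\alpha$.

Let $v<t/16$. The set then lies in $\{x_d\le5r\}$. There $4u_\omega=x_d^k-ta(x')$ with $1\le a\le4^k$. If $\alpha\le1$, each vertical section of the set has length $\lesssim rv/t$, and its projection has volume $\lesssim r^{s-1}$. Its mass is thus $\lesssim t^\alpha v/t\le v^\alpha$. If $\alpha>1$, then $k=1$ and the cubes $Q_j$ cover $\mathcal C$, so $a\in\{1,4\}$ on this part of $A_0$. Both $r$ and $4r$ are at distance at least $r/4$ from $\Gamma$, so the set does not meet $A_0$.

By \eqref{eq:far}, every Bayes classifier equals $1$ above height $4r$. Below that height, $\phi_j=b_j\ge0$. Hence
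\[
A_0\cap\{x'\in Q_j,\ r\le x_d<4r\}\subset G_j\subset T_j\cap\{x_d\le4r\},
\]
and \eqref{eq:vol} gives $\nu(G_j)\asymp w$. The first part of \eqref{eq:compare} is immediate. For the second, optimize over $v$ in $\nu(\Delta)\lesssim v^\alpha+\cE(g)/v$.
\end{proof}

We also need two elementary facts.

\emph{Averaging.} Suppose $W_j(\omega)\ge0$ and $\sum_jW_j(\omega)\le\epsilon$ for all $\omega$. Then there are an index $j$ and vertices $\omega^0,\omega^1$ that differ only in coordinate $j$, with $\omega^0_j=0$, such that $W_j(\omega^0)+W_j(\omega^1)\le2\epsilon/N$. Having chosen such an edge, we write $T=T_j$ and $G=G_j$, and use subscripts $0$ and $1$ for its endpoints.

\emph{Transfer.} Cauchy--Schwarz gives $\widetilde P^n(\mathcal A)^2\le(1+\chi^2(\widetilde P,P))^nP^n(\mathcal A)$ for every event $\mathcal A$. So if $\chi^2(\widetilde P,P)=O(1/n)$, a statistic that is $o_P(a_n)$ under $P^n$ is also $o_P(a_n)$ under $\widetilde P^n$. Independent auxiliary randomness does not affect this. When we run a rule on two samples, we use the same auxiliary randomness for both.

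\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:minimax}}\label{pf:minimax}
\begin{proof}
Only the lower bound is needed. Take $H\asymp n^{-1/(2\beta+d)}$ and $t\asymp H^\beta$. If $\beta>k$, use family I. Neighboring distributions have Kullback--Leibler divergence $\lesssim t^2H^d\asymp1/n$. Assouad's lemma gives $\max_\omega E\,\nu(\hg\ne g^*_\omega)\gtrsim Nw=t^\alpha$ for any rule. By \eqref{eq:compare} and Jensen's inequality, the risk is $\gtrsim t^{1+\alpha}\asymp n^{-m^*}$.

If $\beta\le k$, then $\alpha\beta\le d$, and we adapt the construction of \cite{AT07}. Put $R=t^{\alpha/d}\gtrsim H$. On $[0,R]^d$, let $\zeta$ consist of $\asymp(R/H)^d$ disjoint smooth bumps on a grid, each equal to $\pm t$ on a cube of side $\asymp H$. Outside $[0,2R)^d$, let $\zeta=c|x|^{d/\alpha}$, and cut this term off smoothly so that it vanishes on $[0,R]^d$. Let $X$ be uniform on the union of the small cubes and $[0,1]^d\setminus[0,2R)^d$. On this set $|\zeta|\gtrsim\max(t,|x|^{d/\alpha})$, so these distributions lie in $\cP$. Assouad's lemma again gives risk $\gtrsim tR^d=t^{1+\alpha}$.
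\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}\label{pf:all}
\begin{proof}
Use family II with $t\asymp n^{-\mall/(1+\alpha)}$, and put $h=t^{\alpha/(1+\alpha)}$. The assumption on $\beta$ gives $t\ll h\ll H^k$. Since $t^\alpha/h=h^\alpha$,
\begin{equation}\label{eq:balance}
\frac{nt^2h^\alpha}{N}=\frac{nt^2w}{h}\asymp1 .
\end{equation}
If the theorem fails, there are ordered rules along a sequence $n\to\infty$ whose risk is $o(t^{1+\alpha})$ uniformly in $\omega$. With $\Delta=\{\hg\ne g^*_\omega\}$, put
\[
W_j(\omega)=E_\omega\Bigl[\nu(\Delta\cap T_j)+\frac1t\int_{\Delta\cap T_j}|u_\omega|\,d\nu\Bigr].
\]
By \eqref{eq:compare}, $\sum_jW_j(\omega)=o(t^\alpha)$. Averaging gives an edge with $W_j=o(w)$ at both endpoints.

Split $T$ into $T_{\rm near}=T\cap\{x_d^k\le h\}$ and its complement $T_{\rm far}$. By \eqref{eq:vol}, $\nu(T_{\rm near})\asymp h^\alpha/N=o(\nu(T_{\rm far}))$. By \eqref{eq:far}, $u_0,u_1\ge h/8$ on $T_{\rm far}$. Thus, at each endpoint,
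\begin{equation}\label{eq:small}
\nu(\Delta\cap T)=o_P(w),\qquad \nu(\{\hg=0\}\cap T_{\rm far})=o_P(tw/h).
\end{equation}

We now hide the difference between the endpoints on $T_{\rm near}$. Let $\widetilde u=u_1+\gamma$ on $T_{\rm far}$ and $\widetilde u=u_0$ elsewhere, where the constant $\gamma$ makes $\int\widetilde u\,d\nu=\int u_1\,d\nu$. Then $|\gamma|\lesssim t\,\nu(T_{\rm near})/\nu(T_{\rm far})$. Define $\widetilde P$ from $\widetilde u$ as in family II. By \eqref{eq:balance},
\[
\chi^2(\widetilde P,P_1)\lesssim t^2\nu(T_{\rm near})=O(1/n).
\]
By transfer, \eqref{eq:small} holds under $\widetilde P^n$, with $\Delta$ defined from $g_1^*$. On the other hand, the signed measure $\widetilde P-P_0$ is carried by $T_{\rm far}\times\{1\}$, where its density with respect to $\nu$ is $O(t)$.

Let $\delta>0$ be the total variation distance between $P_0$ and $\widetilde P$. Couple $D\sim P_0^n$ and $\widetilde D\sim\widetilde P^n$ as follows. Put each index in a set $I$ independently with probability $\delta$. For $i\notin I$, the samples share an observation drawn from $(P_0\wedge\widetilde P)/(1-\delta)$. For $i\in I$, their observations are drawn independently from $(P_0-\widetilde P)_+/\delta$ and $(\widetilde P-P_0)_+/\delta$.

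Write $g=\hg(D)$ and $\widetilde g=\hg(\widetilde D)$. Given $D$, $I$ and the auxiliary randomness, the probability that $g$ misclassifies an observation of $\widetilde D$ with index in $I$ is at most
\[
\frac{|I|}{\delta}\,Ct\,\nu(\{g=0\}\cap T_{\rm far})=O_P(n)\cdot o_P(t^2w/h)=o_P(1).
\]
The same argument applies with the samples exchanged. So with probability tending to one, $g$ is correct on the new observations in $\widetilde D$, and $\widetilde g$ is correct on the new observations in $D$. On this event,
\[
F_D(g)\le F_D(\widetilde g)\le F_{\widetilde D}(\widetilde g)\le F_{\widetilde D}(g)\le F_D(g).
\]
The first and third inequalities are optimality. The other two hold because the new observations cost nothing. Hence both classifiers minimize both objectives, and $g=\widetilde g$ since the rule is ordered. But then
\[
G\subset(\{g\ne g_0^*\}\cap T)\cup(\{\widetilde g\ne g_1^*\}\cap T).
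\]
The right side has measure $o_P(w)$ by \eqref{eq:small}, while $\nu(G)\asymp w$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{pf:converse}
\begin{proof}
We describe a procedure that learns from approximate counts, and then realize it by an order. Counting through the first random set that avoids the sample is in the spirit of approximate counting by hashing \cite{Sto83}. Here $m^*\le1$, so events of probability $O(1/n)$ may be ignored. We may assume that $n$ is large.

\emph{Step 1: queries.} Partition the cube into dyadic pixels of side $\asymp n^{-3}$, and let $\cG_n$ consist of all classifiers that are constant on pixels. With probability $1-O(1/n)$, the sample points lie in distinct pixels. Give each pixel an independent uniform color in $\{0,1\}$.

A query consists of a label $y$, a number $\delta>0$, and a $[0,1]$-valued function $\varphi$ that is constant on pixels. We use a fixed list of $O(n)$ possible queries. For each, draw independent random sets $R_1,R_2,\dots$ in advance. Each set contains each pixel of color $y$ independently with probability $1-e^{-\delta\varphi}$, and contains no other pixels. The \emph{true answer} is the first index $l$ such that $R_l$ contains no sample point with label $y$.

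Given the sample and the colors, $l$ is geometric with success probability $e^{-\delta S}$, where
\[
S=\sum_i\varphi(X_i)\one\{Y_i=y,\ X_i\text{ has color }y\}.
\]
Hence $|\log l-\delta S|\le3\log n$ for all possible queries, with probability $1-O(1/n)$. Given the sample, the colors and all true answers, the selected set $R_l$ contains any fixed pixel with probability at most $\delta\varphi$. Indeed, the conditioning excludes the pixels with a sample point labeled $y$ and does not affect the others.

\emph{Step 2: the procedure.} Let $h$ run through the dyadic scales from $h_0\asymp(\log n)^{-2/\beta}$ down to $H\asymp n^{-1/(2\beta+d)}$. For a dyadic cube $Q$ of side $h$, let $Q^*$ be the concentric cube of side $3h$, with coordinates rescaled to $[0,1]^d$. Its queries use both labels and
\[
\delta_h=\frac1{nh^{d+\beta}} .
\]
The functions $\varphi$ are the monomials of degree at most $2p$ on $Q^*$, evaluated at pixel centers and set to zero off $Q^*$. We have $nh^d\gtrsim h^{-2\beta}$. By Step 1 and Bernstein's inequality, with probability $1-O(1/n)$ all true answers satisfy
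\begin{equation}\label{eq:query}
\Bigl|\frac{2\log l}{\delta_hnh^d}-h^{-d}E[\varphi(X)\one\{Y=y\}]\Bigr|\lesssim h^\beta\log n .
\end{equation}
The same bound holds with the monomials before rounding to pixels.

Let $\Phi$ be the vector of monomials of degree at most $p$ on $Q^*$, set to zero elsewhere. The answers give estimates $\widehat\Sigma$ and $\widehat a$ of
\[
\Sigma=h^{-d}E[\Phi\Phi^\top],\qquad a=h^{-d}E[\zeta\Phi].
\]
If $Q$ meets the support, Assumption~\ref{as:density} and the Remez inequality give $\Sigma\succeq2c_1I$ for a constant $c_1>0$. The Taylor coefficients $\theta$ of $\zeta$ on $Q^*$ are bounded and satisfy $|a-\Sigma\theta|\lesssim h^\beta$. So on the event \eqref{eq:query}, whenever $\widehat\Sigma\succeq c_1I$, the polynomial $q=\Phi^\top\widehat\Sigma^{-1}\widehat a$ satisfies
\[
\sup_{Q^*}|q-\zeta|\le\epsilon_h:=Ch^\beta\log n .
\]

Initially all cubes of side $h_0$ are active. Process active cubes in a fixed order, from coarse to fine, by asking their queries. If $\widehat\Sigma\not\succeq c_1I$, label $Q$ by $0$. Otherwise, if $\min_Q|q|>\epsilon_h$ or $h=H$, label each pixel of $Q$ by $\one\{q\ge0\}$ evaluated at its center. In the remaining case, activate the children of $Q$. Call the resulting classifier $g_0$.

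On the event \eqref{eq:query}, $g_0$ agrees with $g^*$ at all points of the support where $|\zeta|>2\epsilon_H$. Thus $\cE(g_0)\lesssim\epsilon_H^{1+\alpha}$, which is of the required order.

We next bound the integral of $|\zeta|$ over the selected sets. Put $b=\min(\beta,1)$. An active cube of side $h<h_0$ has $|\zeta|\lesssim h^b\log n$ on $Q^*$. The cubes $Q^*$ of one scale have bounded overlap. By Step 1 and Assumption~\ref{as:margin}, that scale contributes in expectation at most
\[
C\delta_h(h^b\log n)^{1+\alpha}\lesssim\frac{H^{b(1+\alpha)-d-\beta}}n(\log n)^{1+\alpha}\asymp H^{b(1+\alpha)+\beta}(\log n)^{1+\alpha}.
\]
Here we used $b(1+\alpha)\le d+\beta$. The assumption $\beta\le1+1/\alpha$ gives $b(1+\alpha)+\beta\ge\beta(1+\alpha)$, so this is $\lesssim n^{-m^*}(\log n)^{1+\alpha}$. There are $O(\log n)$ scales, and the first contributes $O(\delta_{h_0})\lesssim(\log n)^C/n$.

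\emph{Step 3: the order.} A \emph{transcript} is any sequence of positive integer answers that drives the procedure to its end. It determines the queries asked, the selected sets and an output classifier, without reference to the sample. Transcripts have bounded length, so the lexicographic order well-orders them. Call a transcript \emph{compatible} with $g\in\cG_n$ if $g=1-y$ on each set selected by a query with label $y$. Almost surely each list $R_1,R_2,\dots$ contains the empty set, so every $g$ has a compatible transcript.

Order $\cG_n$ first by the earliest compatible transcript, then by the number of pixels on which $g$ differs from the output of that transcript, and then in a fixed way. This order is independent of the sample.

When the sample points lie in distinct pixels, the minimizers are the interpolants. A transcript is compatible with some interpolant if and only if no selected set contains a sample point with the label of its query. For sufficiency, note that sets with different labels have different colors, so their requirements never conflict. The earliest transcript with this property consists of the true answers. The first minimizer therefore equals $g_0$ outside the selected sets and the sample pixels. The latter have mass $O(n^{-2})$, and Step 2 completes the proof.
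\end{proof}

\subsection{Proof of Theorem \ref{thm:vc}}\label{pf:vc}
\begin{proof}
(a) Use family I with $t\asymp n^{-\mvc/(1+\alpha)}$, so that $nt^2w\asymp1$. If the statement fails, there are rules along a sequence $n\to\infty$ with $V\log n=o(nt^\alpha)$ and risk $o(t^{1+\alpha})$ uniformly in $\omega$. Put $\Delta=\{\hg\ne g_\omega^*\}$. The relative deviation inequality for VC classes \cite[Section 5]{BBL05} and \eqref{eq:compare} give
\[
E_\omega\#\{i:X_i\in\Delta\}\le2nE_\omega\nu(\Delta)+CV\log n=o(nt^\alpha).
\]
Averaging gives an edge such that, at both endpoints,
\begin{equation}\label{eq:insample}
\#\{i:X_i\in\Delta\cap T\}=o_P(nw).
\end{equation}

Let $\widetilde P$ have marginal $\nu$, and regression function $\widetilde\eta=\eta_0+t$ on $G$ and $\widetilde\eta=\eta_1$ elsewhere. Then $\chi^2(\widetilde P,P_1)\lesssim t^2w=O(1/n)$. Hence \eqref{eq:insample} holds under $\widetilde P^n$, with $\Delta$ defined from $g^*_1$.

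Couple $D\sim P_0^n$ and $\widetilde D\sim\widetilde P^n$ by using the same covariates and the labels
\[
Y_i=\one\{U_i\le\eta_0(X_i)\},\qquad \widetilde Y_i=\one\{U_i\le\widetilde\eta(X_i)\},
\]
where the $U_i$ are independent and uniform. Write $g=\hg(D)$ and $\widetilde g=\hg(\widetilde D)$. Add the inequalities $F_D(g)\le F_D(\widetilde g)$ and $F_{\widetilde D}(\widetilde g)\le F_{\widetilde D}(g)$. The penalties cancel, leaving
\begin{equation}\label{eq:mono}
\sum_i\bigl(g(X_i)-\widetilde g(X_i)\bigr)(Y_i-\widetilde Y_i)\ge0 .
\end{equation}

Among the indices with $Y_i\ne\widetilde Y_i$, let $S$ count those with $X_i\in G$. Let $S_0$ count those with $g(X_i)\ne g_0^*(X_i)$, and $S_1$ those with $\widetilde g(X_i)\ne g_1^*(X_i)$. We have $g_0^*-g_1^*=\one_G$, and $Y_i\le\widetilde Y_i$ on $G$. So \eqref{eq:mono} implies $S\le S_0+S_1$.

Both regression functions lie in $[1/8,7/8]$, and $|\widetilde\eta-\eta_0|\lesssim t\one_T$. Given either sample, the probability that $Y_i\ne\widetilde Y_i$ is therefore $\lesssim t\one_T(X_i)$. By \eqref{eq:insample} and the conditional Markov inequality, $S_0+S_1=o_P(ntw)$. But $S$ is binomial with mean $nt\,\nu(G)\asymp ntw\asymp1/t\to\infty$. This is a contradiction.

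(b) If $M_n\le n^{1-\mvc}$, part (a) applies by \eqref{eq:vc}. Otherwise take $X\sim\nu$ and $\eta\equiv1$. Fix $2n$ disjoint open $\ell_1$ balls with centers $z_l\in A_0$ and radius $\rho\asymp n^{-1/d}$, where $\rho\le1$. Each has mass $\gtrsim1/n$, and at least $n$ contain no sample point. Sum over the first $\lfloor cn^{1-\mvc}\rfloor$ empty balls to define
\[
f(x)=-\sum_l\varrho(\rho-\|x-z_l\|_1).
\]
This network has three affine layers, weights bounded by $1$, and at most $M_n$ nonzero weights when $c$ is small. The classifier $\one\{f\ge0\}$ makes no training errors and has excess risk $\gtrsim n^{-\mvc}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
We first count the cells near the decision boundary. The lemma is related to Yomdin's bound on the zero sets of almost polynomial functions \cite{Yom84}.

\begin{lemma}\label{lem:cover}
Fix $K_1\ge1$ and $P\in\cP_A$. For $0<r\le1$, the set $S_r=\{x\in A:|\zeta(x)|\le K_1r^\beta\}$ can be covered by $Cr^{\bar s-d}\log^2(2/r)$ balls of radius $r$, where $C$ may also depend on $K_1$.
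\end{lemma}

\begin{proof}
Assumptions~\ref{as:margin} and~\ref{as:density} give a packing bound. If points of $A$ are $\rho$-separated, with $\rho\lesssim1$, and $|\zeta|\lesssim v$ within distance $\rho$ of each, then there are $\lesssim v^\alpha\rho^{-d}$ of them. On $S_r$ this applies with $\rho=r$ and $v=r^{\min(\beta,1)}$. That proves the lemma unless $\alpha<1<\beta$, which we now assume.

Define $\ell(x)=\max_{0\le j\le p}|\nabla^j\zeta(x)|^{1/(\beta-j)}\lesssim1$. Taylor's theorem gives $|\zeta|\lesssim\max(\ell(x),\rho)^\beta$ on $B(x,\rho)$. We will choose a small constant $\kappa$ and then a large constant $K_2$. The points with $\ell(x)\le K_2r$ need $\lesssim r^{\alpha\beta-d}$ balls. For each $\ell=2^iK_2r$, the points of $S_r$ with $\ell(x)\in(\ell,2\ell]$ are covered by $\lesssim\ell^{\alpha\beta-d}$ balls $B(x,\kappa\ell)$ centered at such points.

Fix one of these balls, and put $f(y)=\ell^{-\beta}\zeta(x+\ell y)$ and $\rho=r/\ell\le1/K_2$. Then $f$ has bounded $C^\beta$ norm on the unit ball, and $|\nabla^jf(0)|\ge1$ for some $j\le p$. Since $|f(0)|\le K_1\rho^\beta<1$, we have $j\ge1$.

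A nonzero homogeneous polynomial is nonzero at every vector of a generic orthonormal basis. By compactness and uniform continuity, there is thus an orthonormal basis $e_1,\dots,e_d$ with $|\partial_{e_l}^jf|\gtrsim1$ on $B(0,2\kappa)$ for all $l$, provided $\kappa$ is small. By Rolle's theorem, $f$ has at most $j$ monotone pieces on any segment in this ball parallel to $e_l$. Integrating along these segments gives
\begin{equation}\label{eq:log}
\int_{B(0,2\kappa)}\frac{|\nabla f|}{|f|+\rho^\beta}\lesssim\log(2/\rho).
\end{equation}

Suppose $|y|\le\kappa$ and $|f(y)|\le K_1\rho^\beta$. Put $J=\max_{1\le i\le p}|\nabla^if(y)|\rho^i$. Then $J\gtrsim\rho^p$, which exceeds any fixed multiple of $\rho^\beta$ when $K_2$ is large. On $B(y,\rho)$ we have $|f|+\rho^\beta\lesssim J$. Equivalence of norms for the Taylor polynomial gives
\[
\int_{B(y,\rho)}|\nabla f|\ge(cJ-C\rho^\beta)\rho^{d-1}\gtrsim J\rho^{d-1}.
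\]
Each such ball contributes $\gtrsim\rho^{d-1}$ to \eqref{eq:log}. So $\lesssim\rho^{1-d}\log(2/\rho)$ balls of radius $\rho$ cover all these points $y$. Summing over $\ell$, we need
\[
\lesssim r^{\alpha\beta-d}+r^{1-d}\log(2/r)\sum_\ell\ell^{\alpha\beta-1}\lesssim r^{\min(\alpha\beta,1)-d}\log^2(2/r)
\]
balls in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mathcal M$ be a tensor product cardinal B-spline of sufficiently high fixed order. By \cite{DP88}, on the cube
\[
\zeta(x)=\sum_{j\ge0}\sum_{v\in\mathbb Z^d}a_{jv}\mathcal M(2^jx-v),\qquad |a_{jv}|\lesssim2^{-j\beta}.
\]
Keep the terms with $2^{-j}\ge H$ whose support meets $S_{2^{-j}}$. By Lemma~\ref{lem:cover}, there are $\lesssim H^{\bar s-d}\log^3n$ of them. An omitted term that is nonzero at $x\in A$ has $2^{-j}<H$ or $K_12^{-j\beta}<|\zeta(x)|$. The error at $x$ is therefore at most $CH^\beta+C|\zeta(x)|/K_1$, with $C$ independent of $K_1$. Take $K_1=2C$.

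By Lemma 1 of \cite{Suz19}, $\mathcal M$ is uniformly within $n^{-2}$ of a ReLU network with $O(\log n)$ layers and $O(\log n)$ bounded weights. Substitute this network into the retained terms. We obtain a classifier $g$ in the stated class that agrees with $g^*$ on $A\cap\{|\zeta|>CH^\beta\}$. Hence $\cE(g)\lesssim H^{\beta(1+\alpha)}=n^{-\bar m}$.

Under Assumption~\ref{as:margin}, every minimizer over a class $\cG$ of VC dimension $V$ satisfies
\[
E[\cE(\hg)]\lesssim\inf_{g\in\cG}\cE(g)+\Bigl(\frac{V\log n}n\Bigr)^{(1+\alpha)/(2+\alpha)};
\]
see \cite{MN06} or \cite[Section 5]{BBL05}. The theorem follows from \eqref{eq:vc} and the identity $H^{\bar s-d}/n=H^{\beta(2+\alpha)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:logistic}}\label{pf:logistic}
\begin{proof}
Let $n$ be large, $H=n^{-1/(2\beta+d)}$ and $t=H^\beta=(nH^d)^{-1/2}$. Choose a maximal $H$-separated set $\{z_j\}\subset A$. Let $V_j$ be the Voronoi cell of $z_j$ intersected with $z_j+[-2H,2H]^d$. These polytopes cover $A$, have boundedly many faces, and contain $B(z_j,H/2)$.

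Put $\xi=n^{-m^*-2}$. The gate $\tau_j=\min\{1,\operatorname{dist}(\cdot,V_j^c)/\xi\}$ is a ReLU network of bounded size. Let $V_j^\circ=A\cap\{\tau_j=1\}$. The complement of $\bigcup_jV_j^\circ$ has mass $\lesssim\xi/H$. At a cost of $O(n^{-m^*})$, we may assume that neither the test point nor any sample point lies in it.

By \cite{Yar17}, each monomial of degree at most $p$ in $(x-z_j)/H$ is within $1/n$ on $V_j$ of a network $q$ with $O(\log n)$ weights and layers. Represent the constant exactly. Replace each $q$ by $\max\{-C\tau_j,\min(q,C\tau_j)\}$, and let $\Phi_j$ be the vector of these features. It vanishes outside $V_j$. By the Remez inequality,
\[
\int_{V_j^\circ}\Phi_j\Phi_j^\top\,dP_X\succeq cH^dI .
\]
Let $\mathcal F_n$ consist of the functions $\sum_j\theta_j^\top\Phi_j$ that are bounded by $2$ in absolute value on $\bigcup_jV_j^\circ$. The parameter set is compact and convex, and the minimization separates over cells.

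Let $\sigma(z)=1/(1+e^{-z})$ and $f^*=\sigma^{-1}(\eta)$. Fix a cell, and choose a feasible comparison function $f^\circ$ on it as follows.
\begin{itemize}
\item If $|f^*(z_j)|\le1$, use the Taylor coefficients of $f^*$. Then $|f^\circ-f^*|\lesssim t$ on $V_j^\circ$. Put $b=t$.
\item Otherwise, use the constant $f^*(z_j)$ truncated to $[-2,2]$, and put $b=H^{\min(\beta,1)}$.
\end{itemize}
In both cases $(\eta-\sigma(f^\circ))(\widehat f-f^\circ)\le Cb|\widehat f-f^\circ|$ on $V_j^\circ$. When the truncation is active, this uses $(\eta(z_j)-\sigma(f^\circ))(\widehat f-f^\circ)\le0$.

The loss is strongly convex on $[-2,2]$. With $e=\widehat f-f^\circ$ and sums over the sample points in the cell, optimality therefore gives
\[
c\sum_ie(X_i)^2\le\sum_i(Y_i-\eta(X_i))e(X_i)+Cb\sum_i|e(X_i)| .
\]
Let $0<v\le1$. By Bernstein's inequality, outside an event of probability $C\exp(-cv^2/t^2)$, the cell contains $O(nH^d)$ points, its Gram matrix is $\succeq cnH^dI$, and
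\[
\Bigl|\sum_i(Y_i-\eta(X_i))\Phi_j(X_i)\Bigr|\le vnH^d .
\]
Then $\sup_{V_j^\circ}|e|\lesssim b+v$.

A classification error at $x$ forces $|e(x)|\ge|\zeta(x)|-Ct$ in the first case and $|e(x)|\ge1$ in the second. It thus has probability at most $C\exp(-c\zeta(x)^2/t^2)$. As in Lemma 3.1 of \cite{AT07}, splitting into dyadic ranges of $|\zeta|/t$ and applying Assumption~\ref{as:margin} gives
\[
\int|\zeta|\exp(-c\zeta^2/t^2)\,dP_X\lesssim t^{1+\alpha}=n^{-m^*}.\qedhere
\]
\end{proof}

\end{document}
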